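# Capacitated vertex covering with arbitrary tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vertex covering with soft capacities and indivisible demands. Each edge of a hypergraph has at most $r$ endpoints, where $r\ge 2$, and must be assigned whole to one copy of one of them. Any number of copies of a vertex may be bought. A copy costs an arbitrary nondecreasing function, its tariff, of the total demand assigned to it. We prove that the configuration LP has integrality gap $r$. This gives a deterministic $(r+\varepsilon)$-approximation, and an $r$-approximation when the demands are polynomially bounded integers. Under the Unique Games Conjecture, the approximation threshold is therefore the same as for ordinary vertex cover. Guha, Hassin, Khuller and Or obtained $r+1$ for the special case in which each vertex has one capacity and its copies pool their capacity. We also show that additivity of the demands is essential. If a capacity limits the number of different kinds of edges on a copy, then under the same conjecture the threshold for weighted hypergraphs with parallel edges is exactly $2r$.

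*Keywords:* Approximation algorithm; Vertex cover; Soft capacities; Bin packing; Configuration LP

## 1. Introduction

Let $G=(V,E)$ be a hypergraph in which every edge has at most $r$ vertices, where $r\ge2$. Parallel edges are allowed. For $v\in e$, edge $e$ has a positive integer *demand* $d_{ev}$ and a rational *assignment cost* $c_{ev}\ge0$. Each vertex has a nondecreasing *tariff* $h_v:\mathbb N_0\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $h_v(0)=0$. Let $\delta(v)$ be the set of edges containing $v$. For $S\subseteq\delta(v)$ write $d_v(S)=\sum_{e\in S}d_{ev}$ and $c_v(S)=\sum_{e\in S}c_{ev}$.

A *copy* of $v$ is a pair $(v,S)$ with $S\subseteq\delta(v)$, and its *load* is $d_v(S)$. A *cover* $Q$ is a collection of copies whose edge sets partition $E$. It may contain many copies of the same vertex. Its cost is $h(Q)+c(Q)$, where

$$h(Q)=\sum_{(v,S)\in Q}h_v(d_v(S)),\qquad c(Q)=\sum_{(v,S)\in Q}c_v(S).$$

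The VERTEX COVER WITH TARIFFS problem asks for a cover of minimum cost.

Guha, Hassin, Khuller and Or [8] introduced capacitated vertex cover in order to plan laboratory experiments. There an edge is a question, and a copy is an experiment that answers several questions with a common vertex. Their problem is the case of unit demands and tariffs $h_v(t)=w_v\lceil t/k_v\rceil$, where $w_v$ is a weight and $k_v$ a capacity. They proved that it has an $r$-approximation, as weighted vertex cover does [1]. For general demands with the same tariffs they obtained $r+1$, and they showed by example that their method cannot beat 3 on graphs. This leaves the question of whether indivisible demands and capacities make covering harder to approximate.

The staircase tariff lets the copies of a vertex pool their capacity. Three demands of size 2 fit into two pooled copies of capacity 3, but they need three copies if each question must be answered within one experiment. The latter requirement is expressed by the tariff that equals $w_v$ for $1\le t\le k_v$ and $\infty$ above $k_v$. Other tariffs describe a catalog of sizes and prices, volume discounts, or a setup charge followed by a convex operating cost. Already for one vertex, the problem is variable-sized bin packing with general costs, studied by Epstein and Levin [5].

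We write $m=|E|$. Tariffs are accessed by evaluation, and their finite values have bit length polynomial in the input size. We assume that each edge $e$ has an endpoint $v$ with $h_v(d_{ev})<\infty$, since otherwise no cover has finite cost.

Several special cases have been studied. Gandhi et al. [6] gave another 2-approximation for unit demands on graphs. Bar-Yehuda et al. [2] treated partial covering, obtaining ratio 2 for divisible demands and 3 for indivisible ones. Kao and Chen [11] gave a logarithmic approximation for capacitated domination with indivisible demands. Concave tariffs give submodular objectives, for which ratio $r$ is known [9,14]. A subadditive tariff is within a factor 2 of a concave one, so ratio $2r$ follows for such tariffs. We know of no published improvement of the ratio $r+1$ of [8] by a constant.

Bounding the number of copies changes the problem. For unit demands, the weighted version is then as hard as set cover even on graphs [4], while the unweighted version has an $r$-approximation [10,19].

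Ordinary vertex cover is the case $h_v(t)=w_v$ for all $t\ge1$. Khot and Regev [13] proved that for fixed $r$ it is NP-hard to approximate within $r-\varepsilon$, assuming the Unique Games Conjecture (UGC). A proof of the conjecture appears in a recent preprint [15]. We state it as a hypothesis where it is used; our algorithms do not depend on it.

### 1.1. Summary of results

Our main result is a deterministic $(r+\varepsilon)$-approximation for VERTEX COVER WITH TARIFFS, with running time polynomial in the input size and $1/\varepsilon$ (Theorem 4.1). If the demands are polynomially bounded, the ratio is $r$. The tariffs need only be nondecreasing, and the demands of an edge at its different endpoints may be unrelated. Only the tariffs incur the factor $r$; the assignment costs do not.

In particular, the ratios 3 and $r+1$ of [8] drop to $2+\varepsilon$ and $r+\varepsilon$. The same ratios hold when every vertex must solve its own variable-sized bin packing problem.

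One might expect a covering loss of $r$ and a packing loss of 2 to multiply. They do when loads are not additive. If edges of the same kind share one unit of capacity, then $2r$ is achievable, and under UGC it is optimal for weighted instances with parallel edges (Theorem 5.1).

The algorithm builds $r$ covers at once and returns the cheapest. Each vertex selects one set of edges from a fractional solution and pays for it in all $r$ covers. Each selected edge is then placed at that vertex in just one of the covers, so much of the purchased capacity is still free. We select the set so that this free capacity absorbs the rounding error of everything else packed at the vertex.

Some ingredients are borrowed. Cutting a sorted list into blocks and passing to a bipartite graph is due to Shmoys and Tardos [18]. Dealing items into several solutions and keeping the cheapest appears in Carr et al. [3]. Paying for half-full copies by doubling a price per unit of demand is used in [8]. The new ingredients are the selection rule, based on what we call the width of a set, and the packing bound of Lemma 3.3.

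## 2. Integer programming formulation and its relaxation

A *configuration* of $v$ is a set $S\subseteq\delta(v)$, possibly empty, with $h_v(d_v(S))<\infty$. Let $x_{v,S}$ count the copies $(v,S)$. Deleting an edge from a copy never increases its cost, so the problem is to minimize $\sum_{v,S}x_{v,S}\,(h_v(d_v(S))+c_v(S))$ over integer solutions of

$$\sum_{v\in e}\ \sum_{S\ni e}x_{v,S}\ge1\quad(e\in E),\qquad x\ge0. \tag{1}$$

Dropping integrality gives the *configuration LP*. We use it with the modified costs

$$a_v(S)=r\,h_v(d_v(S))+c_v(S).$$

Put $a(x)=\sum_{v,S}a_v(S)x_{v,S}$, and let $Z$ be the minimum of $a(x)$ subject to (1). The dual program is

$$\text{Maximize }\ \alpha(E)\quad\text{subject to}\quad \alpha(S)\le a_v(S)\ \text{ for all }v,S,\qquad \alpha\ge0, \tag{2}$$

where $\alpha(S)=\sum_{e\in S}\alpha_e$. The relaxation is solved by approximate separation, as in Karmarkar and Karp [12].

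**Theorem 2.1.** *For $\varepsilon>0$, a solution $x$ of (1) with $a(x)\le(1+\varepsilon)Z$, listed by its support, can be computed in time polynomial in the input size and $1/\varepsilon$. An optimal solution can be computed in time polynomial in the input size and the largest demand.*

**Proof.** Given $\alpha\ge0$ and $v$, put $u_e=\alpha_e-c_{ev}$. The constraints at $v$ read $u(S)\le r h_v(d_v(S))$. By monotonicity, only edges with $u_e>0$ need be considered. Dynamic programming finds the largest $u(S)$ for every load. This separates (2) exactly, and the ellipsoid method [7] gives the second assertion.

For the first, fix $0<\eta<1$. For each positive value $u^*$ among the $u_e$, retain the edges with $0<u_e\le u^*$ and round their values down to multiples of $\eta u^*/m$. For each attainable rounded total, compute a set of minimum load. This produces a list of $O(m^3/\eta)$ sets. For every $S$, some listed $S'$ satisfies

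$$d_v(S')\le d_v(S),\qquad u(S')\ge(1-\eta)u(S).$$

If no listed configuration violates its constraint, then every configuration $S$ satisfies

$$(1-\eta)\alpha(S)-c_v(S)\le(1-\eta)u(S)\le u(S')\le r h_v(d_v(S)).$$

Thus we either find a violated constraint or learn that $(1-\eta)\alpha$ is feasible.

For a target $z>0$, run the ellipsoid method on (2) with the added condition $\alpha(E)=z$, using this test. If a point passes, then $Z\ge(1-\eta)z$. Otherwise we obtain polynomially many constraints under which the dual optimum is less than $z$. Solving the primal restricted to the corresponding columns gives $x$ with $a(x)<z$.

Let $z_0=\max_e\min_{v\in e}a_v(\{e\})$. Then $z_0\le Z\le mz_0$. If $z_0=0$, singletons give an optimal solution. Otherwise try $z=z_0(1+\eta)^j$ for $j=0,1,\dots$ until a primal solution is returned. This takes polynomially many trials, and the solution has value at most $Z(1+\eta)/(1-\eta)$. Take $\eta=\varepsilon/(2+\varepsilon)$. □

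## 3. Rounding algorithm

We now turn any solution $x$ of (1) into a cover of cost at most $a(x)$.

*High level description of the algorithm*

Define the *width* of a nonempty configuration $S$ of $v$ by

$$\omega_v(S)=\min\Big\{d_v(S),\ 2\big(d_v(S)-\max_{e\in S}d_{ev}\big)\Big\},$$

and put $\omega_v(\emptyset)=0$. The width equals the load unless one edge accounts for more than half of it. It measures how much capacity can be freed by spreading $S$ over several covers.

At each vertex $v$, increase $x_{v,\emptyset}$ if necessary so that $\sum_Sx_{v,S}\ge1/r$. This does not change $a(x)$. Sort the configurations by nonincreasing width, and write $x=x^++x^-$, where $x^+$ consists of the first $1/r$ units of mass at each vertex. A configuration is *upper* if it has positive mass in $x^+$, and *lower* if it has positive mass in $x^-$. One configuration per vertex may be both. At each vertex, every upper configuration is at least as wide as every lower one.

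The lower configurations determine prices. Let $B_v$ be the set of their positive widths. For $b\in B_v$ let $\lambda_v(b)=h_v(b)/b$, which is finite. The *price* of a demand $d$ at $v$ is

$$\pi_v(d)=\min\Big\{h_v(d),\ \min_{b\in B_v,\ b\ge d} r\,d\,\lambda_v(b)\Big\}, \tag{3}$$

where an empty minimum is $\infty$. The price of an edge is the finite number

$$\varphi_e=\min_{v\in e}\big(\pi_v(d_{ev})+c_{ev}\big). \tag{4}$$

Each vertex selects an upper configuration $S_v$ that minimizes $a_v(S)-\varphi(S)$.

Every edge $e$ now receives exactly $r$ *tokens*. It has one *base* token at each vertex $v$ with $e\in S_v$. The number $n_e$ of these is at most $|e|\le r$. Its other $r-n_e$ tokens are *spare*, and are placed at a vertex attaining the minimum in (4). A token of $e$ at $v$ has *size* $d_{ev}$. The load of a set of tokens is its total size.

Finally, we color the tokens with $r$ colors so that every edge has one token of each color. Each vertex packs each color separately into copies, so every color yields a cover. To keep its packing cheap, a vertex first partitions its tokens into *blocks* of at most $r$ tokens. A coloring is *proper* at the vertex if the tokens in each block have distinct colors. The algorithm is summarized in Fig. 1.

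```
Round_Cover
  input
    An instance, and a solution x of (1) listed by its support.
  output
    A cover.
  begin
    Split x into upper and lower parts by width.
    Compute the prices (3) and (4).
    for every vertex v
      S_v := an upper configuration minimizing a_v(S) - φ(S).
      Place one base token of each edge of S_v at v.
    end for
    for every edge e
      Place r - n_e spare tokens at a vertex attaining (4).
    end for
    Form blocks at every vertex [Lemma 3.3].
    Color the tokens with r colors, properly at every vertex,
      so that the tokens of each edge have distinct colors.
    Pack each color at every vertex [Lemma 3.3].
    return the cheapest of the r covers.
  end Round_Cover
```

Fig. 1. Algorithm Round_Cover.

**Theorem 3.1.** *Round_Cover runs in polynomial time and returns a cover of cost at most $a(x)$.*

**Proof.** Form a bipartite multigraph with a node for each edge of $G$ on one side and a node for each block on the other. Each token joins its edge to its block. All degrees are at most $r$. By Kőnig's edge coloring theorem [16, Chapter 20], this multigraph has a proper edge coloring with $r$ colors, computable in polynomial time. This is the required coloring of the tokens.

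Lemma 3.3 below shows that the tariffs paid at $v$, summed over all colors, are at most $r h_v(d_v(S_v))$ plus the prices (3) of the spare tokens at $v$. Adding the assignment costs, the $r$ covers together cost at most

$$\Phi=\sum_v a_v(S_v)+\sum_e(r-n_e)\varphi_e=\sum_v\big(a_v(S_v)-\varphi(S_v)\big)+r\varphi(E).$$

At each vertex, $rx^+$ is a probability distribution on the upper configurations. The choice of $S_v$ therefore gives

$$a_v(S_v)-\varphi(S_v)\le r\sum_Sx^+_{v,S}\big(a_v(S)-\varphi(S)\big).$$

By (1) and $\varphi\ge0$, we also have $\varphi(E)\le\sum_{v,S}x_{v,S}\varphi(S)$. Hence

$$\frac{\Phi}{r}\le\sum_{v,S}x^+_{v,S}\,a_v(S)+\sum_{v,S}x^-_{v,S}\,\varphi(S).$$

By (4) and Lemma 3.2 below, $\varphi(S)\le a_v(S)$ for every lower configuration $S$ of $v$. So the cheapest cover costs at most $\Phi/r\le a(x)$. □

The two lemmas concern a single vertex, and we omit the subscript $v$.

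**Lemma 3.2.** *Every lower configuration $S$ satisfies $\sum_{e\in S}\pi(d_e)\le r\,h(d(S))$.*

**Proof.** This is immediate from (3) when $|S|\le1$. Otherwise $b=\omega(S)$ is positive and belongs to $B$.

If no demand exceeds $d(S)/2$, then $b=d(S)$, and the prices sum to at most $rb\lambda(b)=r h(d(S))$.

If one demand exceeds $d(S)/2$, its price is at most $h(d(S))$. The other demands sum to $b/2$, so their prices sum to at most $r h(b)/2\le r h(d(S))/2$. The claim follows because $1+r/2\le r$. □

**Lemma 3.3.** *Let $S$ be the set of base tokens at a vertex, with load $P$. Let $X$ be the set of spare tokens there, with total price $\pi(X)$. We can partition $S\cup X$ into blocks so that, for every proper coloring, the tokens can be packed into monochromatic copies of total tariff at most*

$$r\,h(P)+\pi(X).$$

*Both the blocks and the packing can be computed in polynomial time.*

**Proof.** We use one rule to form blocks. To *balance* a set $T$ of tokens, sort it by nonincreasing size and cut it into consecutive blocks of $r$ tokens, the last possibly smaller. In a proper coloring, every block before the last contains all colors. The token of color $i$ in any block after the first is no larger than the token of color $j$ in the preceding block. Consequently,

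$$\text{the loads of any two colors in }T\text{ differ by at most the largest size in }T. \tag{5}$$

A token that belongs to none of the sets balanced below forms a block by itself.

*Grouping the spare tokens.* A spare token of size $d$ with $\pi(d)=h(d)$ gets its own copy, and its price pays for that copy.

For any other spare token, let its *type* be the largest $b$ that minimizes $\lambda(b)$ among $b\in B$, $b\ge d$. Its price is $rd\lambda(b)<h(d)\le h(b)$. Hence

$$\text{a token of type }b\text{ has size less than }b/r\le b/2. \tag{6}$$

Suppose that two types $b>b'$ both occur. Then $b$ was a candidate for the tokens of type $b'$, so $\lambda(b')<\lambda(b)$. It follows that $b'$ was not a candidate for any token of type $b$. Thus

$$\lambda(b')<\lambda(b),\quad\text{and every token of type }b\text{ has size greater than }b'. \tag{7}$$

A *group* consists of all tokens of one occurring type. A group of type $b$ and load $L$ has price $rL\lambda(b)$. Call it *heavy* if $L\ge b$, and *light* otherwise.

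*Heavy groups.* Balance each heavy group separately. If every color has load at most $b$, use one copy per color. This costs at most $rh(b)\le rL\lambda(b)$.

Otherwise, by (5) and (6), every color has load greater than $b/2$. Pack each color by first fit into copies of load at most $b$. Any two copies of one color have combined load greater than $b$. So a color that uses $t\ge1$ copies has load greater than $tb/2$. The total tariff is at most $(2L/b)h(b)\le rL\lambda(b)$. In both cases the group pays for itself.

*Light groups.* If there are no light groups, pack the base tokens in one copy per color, at cost at most $rh(P)$, and we are done.

Otherwise let the light groups be $G_1,\dots,G_\ell$, with types $b_1>\dots>b_\ell$ and loads $L_i<b_i$. If $\ell=1$, put $G_2=\emptyset$ and $L_2=0$. For $2\le i\le\ell$, the group $G_i$ can be packed in one copy per color. By (7), a single token of $G_{i-1}$ has price at least $rb_i\lambda(b_i)$, so this packing costs at most

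$$r\,h(b_i)\le\pi(G_{i-1}). \tag{8}$$

Thus each light group except $G_1$ can be paid for by its predecessor. For $G_1$ we use the free capacity of the base.

The base is an upper configuration, so its width is at least $b_1$. This means that $P\ge b_1$ and that every base token has size at most $P-b_1/2$. By (6), all light tokens also have size at most $P-b_1/2$.

Suppose we balance $S\cup Y$, where $Y$ is a set of light tokens of load $L\le b_1$. Any two colors have combined load at most $P+L$, and by (5) their loads differ by at most $P-b_1/2$. Therefore

$$\text{each color has load at most }P+\frac L2-\frac{b_1}4. \tag{9}$$

Since $P+L\le2P$, we also have:

$$\text{at most one color has load greater than }P. \tag{10}$$

We distinguish three cases. They depend only on the loads $L_1$ and $L_2$ and on $b_1$, so the blocks are fixed before the coloring is chosen.

**Case 1: $L_1\le b_1/2$.** Balance $S\cup G_1$. By (9), every color fits into one copy of load at most $P$, for a total of at most $rh(P)$. Pay for $G_2,\dots,G_\ell$ by (8).

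**Case 2: $L_1>b_1/2$ and $L_1+L_2\le b_1$.** Balance $S\cup G_1\cup G_2$, and give each color one copy. By (10), at most one color exceeds load $P$. If one does, move its tokens from $G_1\cup G_2$ to a new copy, whose load is at most $b_1$. The total tariff is at most $rh(P)+h(b_1)$, and

$$h(b_1)\le2L_1\lambda(b_1)\le\pi(G_1).$$

Pay for $G_3,\dots,G_\ell$ by (8). This uses only the prices of $G_2,\dots,G_{\ell-1}$.

**Case 3: $L_1>b_1/2$ and $L_1+L_2>b_1$.** Here $\ell\ge2$, and (6) and (7) give $b_2<b_1/2$. Balance $S\cup G_1$, and call a color of largest load in this set red. By (10), each other color fits into one copy of load at most $P$. Give each of these $r-1$ colors one more copy for its tokens from $G_2$.

Red gets two copies. The first has load limit $P$ and holds the red base tokens. The second has load limit $b_1$ and holds the red tokens of $G_1$. By (9) and $L_1<b_1$, their combined free space exceeds $3b_1/4$.

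Insert the red tokens of $G_2$ one at a time. By (6), each has size $d<b_2/2<b_1/4$, and $L_2<b_2<b_1/2$. Just before a token of size $d$ is inserted, the combined free space exceeds

$$\frac{3b_1}4-(L_2-d)>\frac{b_1}4+d>2d.$$

So one of the two copies has room for it.

We have packed $S\cup G_1\cup G_2$ at cost at most $rh(P)+h(b_1)+(r-1)h(b_2)$. Since $L_1>b_1/2$, the group $G_1$ has at least two tokens by (6), and hence $L_1>2b_2$ by (7). Also $L_1>b_1-L_2>b_1-b_2$. Therefore

$$rL_1>(b_1-b_2)+2(r-1)b_2\ge b_1+(r-1)b_2.$$

Together with $\lambda(b_2)<\lambda(b_1)$, this gives

$$h(b_1)+(r-1)h(b_2)\le\lambda(b_1)\big(b_1+(r-1)b_2\big)\le\pi(G_1).$$

Again pay for $G_3,\dots,G_\ell$ by (8).

In each case the price of every token is spent at most once. □

## 4. Approximation with arbitrary tariffs

**Theorem 4.1.** *Let $r\ge2$ and $\varepsilon>0$. Given an instance of* VERTEX COVER WITH TARIFFS *whose edges have at most $r$ vertices, a deterministic algorithm finds a cover of cost at most*

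$$(1+\varepsilon)\min_Q\big(r\,h(Q)+c(Q)\big),$$

*where $Q$ ranges over all covers. Its running time is polynomial in the input size and $1/\varepsilon$. The bound with $\varepsilon=0$ is achieved in time polynomial in the input size and the largest demand.*

**Proof.** A cover $Q$ of finite cost gives a solution of (1) with value $r\,h(Q)+c(Q)$. Apply Theorems 2.1 and 3.1. □

Replacing $\varepsilon$ by $\varepsilon/r$ gives an $(r+\varepsilon)$-approximation. We record the two main special cases.

**Corollary 4.2.** *For $r\ge2$, both of the following problems have an $(r+\varepsilon)$-approximation, and an $r$-approximation for polynomially bounded integer demands.*

1. *Assign each edge to one of its at most $r$ endpoints so as to minimize $\sum_v g_v(D_v)$. Here $D_v$ is the total demand assigned to $v$, and $g_v$ is nondecreasing and subadditive with $g_v(0)=0$. The problem of [8, Section 4] is the case $g_v(t)=w_v\lceil t/k_v\rceil$.*
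2. *Each vertex offers a catalog of bin sizes with nonnegative prices, in unlimited supply. Pack each edge whole into a bin at one of its at most $r$ endpoints, at minimum total price.*

**Proof.** In the first problem take $h_v=g_v$. By subadditivity, merging all copies of a vertex does not increase the cost. In the second, let $h_v(t)$, for $t\ge1$, be the lowest price of a bin at $v$ of size at least $t$. □

### 4.1. Gap example

Theorem 3.1 shows that the configuration LP has integrality gap at most $r$. The usual example for vertex cover shows that this is exact. Take the complete $r$-uniform hypergraph on $n$ vertices, with no assignment costs and $h_v(t)=1$ for $t\ge1$. Setting $x_{v,\delta(v)}=1/r$ gives a fractional solution of cost $n/r$, while every cover costs at least $n-r+1$.

By [13], under UGC no polynomial algorithm achieves a constant ratio below $r$, unless P = NP.

## 5. Capacities that count kinds of edges

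Lemma 3.3 relies on the fact that spreading a configuration over several copies frees capacity. This can fail when edges share a resource. We show that the factor 2 saved in Section 3 then cannot be saved by any efficient algorithm.

In VERTEX COVER WITH KINDS, edge $e$ has a *kind* $\kappa(e,v)$ at each endpoint $v$. A copy of $v$ costs $w_v$. It can serve any set of incident edges having at most $k_v$ different kinds at $v$, where $k_v$ is a positive integer. Such constraints are familiar from class-constrained packing [17]. When all kinds at a vertex are distinct, this is the unit demand problem of [8].

**Theorem 5.1.** *Fix $r\ge2$, and consider* VERTEX COVER WITH KINDS *on vertex-weighted hypergraphs with edges of size at most $r$ and parallel edges allowed. It has a $2r$-approximation. Assuming UGC, it is NP-hard to approximate within $2r-\varepsilon$ for any fixed $\varepsilon>0$, even when all capacities are equal.*

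**Proof.** The upper bound is the threshold rounding of [8, Section 2]. Minimize $\sum_vw_vx_v$ subject to

$$\sum_{v\in e}y_{v,\kappa(e,v)}\ge1\quad(e\in E),\qquad \sum_jy_{vj}\le k_vx_v,\qquad 0\le y_{vj}\le x_v.$$

This is a relaxation of the problem. Let $v$ serve the kinds $j$ with $y_{vj}\ge1/r$. Then every edge can be served. If $v$ serves any kind, then $rx_v\ge1$, and it needs at most $\lceil rx_v\rceil\le2rx_v$ copies.

For the lower bound we use the construction of Khot and Regev [13, Section 4]. Let $\mu_q$ be the distribution on subsets of $[R]$ that includes each element independently with probability $q$. A set of nodes is *independent* if it contains no edge. Their completeness and soundness analysis gives the following statement.

> Assume UGC. Fix $r\ge2$ and sufficiently small rationals $\eta,\gamma>0$, and put $q=1-1/r-\eta$. There is a constant $R$ for which the following task is NP-hard. The input is a hypergraph $H$ with edges of size at most $r$ on the node set $U\times2^{[R]}$, where node $(u,F)$ has weight $\mu_q(F)/|U|$. One must distinguish between two cases.
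>
> **Yes:** There are $U_0\subseteq U$ with $|U_0|\ge(1-\eta)|U|$ and $\sigma:U_0\to[R]$ such that $I=\{(u,F):u\in U_0,\ \sigma(u)\in F\}$ is independent.
>
> **No:** Every independent set has weight at most $\gamma$.

Choose $K\ge2$ with $(1-\eta)^K\le\eta$, and set $\gamma=\eta/K$ and $q_0=(q-\eta)/(1-\eta)$. Independently draw a uniform $u\in U$, a set $F_0$ from $\mu_{q_0}$, and sets $N_1,\dots,N_K$ from $\mu_\eta$. Put $F_j=F_0\cup N_j$ for $1\le j\le K$. Since $(1-q_0)(1-\eta)=1-q$, each such $F_j$ has distribution $\mu_q$.

Our instance has a vertex for every tuple $v=(u,F_1,\dots,F_K)$. Its weight is the probability of the tuple, so the weights sum to 1. Its kinds are $1,\dots,K$ and its capacity is $K-1$. Thus one copy must omit a kind, and two copies can serve all kinds. Say that $(v,j)$ *represents* the node $(u,F_j)$ of $H$.

For every edge $\{z_1,\dots,z_s\}$ of $H$, consider every choice of distinct vertices $v_1,\dots,v_s$ and kinds $j_1,\dots,j_s$ such that $(v_i,j_i)$ represents $z_i$. For each choice, create an edge $\{v_1,\dots,v_s\}$ with kind $j_i$ at $v_i$. The construction has polynomial size, because $r$, $K$ and $R$ are constants.

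In the Yes case, let each vertex serve those of its kinds that represent nodes outside $I$. Since $I$ is independent, every edge is served. Suppose $u\in U_0$. If $\sigma(u)\in F_0$, the vertex needs no copy. If $\sigma(u)$ lies in some $N_j$, it needs at most one. No vertex needs more than two. Since $q_0\ge q-\eta$, the cost is at most

$$(1-q_0)+2\eta+2(1-\eta)^K\le\frac1r+6\eta.$$

In the No case, take any solution, and call a vertex *cheap* if it has at most one copy. For each cheap vertex $v$, choose one kind $j(v)$ of which it serves no edge. Let $J$ be the set of nodes represented by the pairs $(v,j(v))$.

We claim that $J$ is independent. Suppose it contained an edge $\{z_1,\dots,z_s\}$ of $H$, and choose cheap vertices $v_i$ with $(v_i,j(v_i))$ representing $z_i$. These vertices are distinct, because each cheap vertex contributes only one node. So our instance has an edge with kind $j(v_i)$ at each $v_i$, and no endpoint serves it. This is a contradiction.

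Hence $J$ has weight at most $\gamma$. Every cheap tuple has $(u,F_j)\in J$ for some $j$. By the union bound, the cheap vertices have total weight at most $K\gamma=\eta$. The solution therefore costs at least $2(1-\eta)$.

The ratio $2(1-\eta)/(1/r+6\eta)$ tends to $2r$ as $\eta\to0$. □
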